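\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cX}{{\cal X}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cR}{{\cal R}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{KL-optimum designs for non-convex divergences:\\ exact solutions and limiting densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
KL-optimum designs are usually computed under the assumption that the best fitting rival model is unique. We study regression models with a known error law, whose Kullback-Leibler divergence is an even function $\rho$ of the difference between the two regression functions. A problem in which uniqueness fails is solved in closed form. For homoscedastic polynomial models of degrees $n$ and $n-1$ on $[-1,1]$ and $\rho(u)=|u|^\gamma$, $0<\gamma<1$, the unique KL-optimum design has density proportional to $(1-T_n(x)^2)^{-\gamma/2}(1-x^2)^{-1/2}$, where $T_n$ is the Chebyshev polynomial. The best fitting rivals fill an $n$-dimensional simplex. This density is the limit of the KL-optimum designs for errors of shape $\gamma$ from the exponential power family (strong signals) and from the reflected gamma family (weak signals). For Student errors and strong signals the limit is the arcsine law, and the efficiency of the T-optimum design tends to $1/(2n)$. For Cauchy errors the arcsine design has efficiency at least $1/2$ for every degree and every signal strength. Corresponding results hold when the error scale is a positive polynomial of degree less than $n$.
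\end{abstract}

\section{Introduction}
The T-optimality criterion of \cite{AF} selects experimental conditions for discriminating between two Gaussian regression models. The KL-optimality criterion was introduced in \cite{LTT} so that any error distribution could be handled. It is then natural to ask how far the error distribution can change the optimum design.

The available theory suggests that it changes little. For Gaussian errors and a linear rival with $d$ parameters, the design problem is dual to a Chebyshev approximation problem and has a solution with at most $d+1$ points \cite{KW,DT}. This duality underlies the explicit designs of \cite{DMS,GM}. For other distributions, designs have mostly been found numerically, and they again have few points \cite{LTT,DGM}. Conditions under which T-optimum designs stay optimal for a semi-parametric criterion are given in \cite{DGMW}. The algorithms and optimality checks used in these works require the optimum design to be \emph{KL-regular}, which means that the best fitting rival is unique.

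Aletti, May and Tommasi \cite{AMT} examined this requirement. They showed that for the common generalized linear models it amounts to non-singularity of the Fisher information matrix. They noted that, without it, one needs a mixing measure on the rival parameters which is hard to find. They also proposed a benchmark with an analytical solution, a Gaussian cubic against a quadratic, whose optimum design lies on the extremal points of the Chebyshev polynomial.

In this paper that benchmark is studied, in every degree, for error laws with a non-convex divergence. Heavy tails, or a pole of the error density, produce such divergences. When the divergence is a power $|u|^\gamma$ with $0<\gamma<1$, we find the optimum design, the optimal value, all the best fitting rivals and a mixing measure. The optimum design is unique and has a density, so no design with finite support is optimal.

The mathematical problem is to find the probability measure that maximizes the least $L^\gamma$ deviation from zero of a monic polynomial. For $\gamma\ge1$ the answer is classical \cite{KW}; see \cite{BLO,BEZ} for recent work on the maximizing measures when $\gamma=2$. For $\gamma<1$ the least deviation has been studied for a given measure \cite{Arestov,AZ,BEZ}. The maximization follows from P\'olya and Szeg\H{o} \cite{PS} in degree one, and its logarithmic version with constant scale is classical potential theory. To our knowledge, the case $0<\gamma<1$, $n\ge2$ is new. Our proof borrows a subharmonic function of the kind used for sharp conjugate function inequalities \cite{Pichorides,Davis}. Its equality case is related to Boole's identity \cite{Loomis}.

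Section \ref{sect:frame} fixes the notation. In Section \ref{sect:reg} it is shown, for any linear rival with an intercept, that Chebyshev duality holds at all signal strengths if and only if the divergence is convex. Section \ref{sect:exact} contains the main result, Theorem \ref{theo:main}. In Section \ref{sect:limit} it is proved that the exact solutions are the limits of KL-optimum designs when the divergence is only asymptotically a power or a logarithm. Efficiency bounds valid at every signal strength are also given there for divergences of logarithmic growth. Section \ref{sect:ex} treats specific error laws and some computational matters, and Section \ref{sect:end} states what remains open.

\section{Framework and notations}\label{sect:frame}
At the experimental condition $x$, in a compact set $\cX\subset\mathbb R^q$, we observe
\[
Y=m(x)+\sigma(x)\,\varepsilon .
\]
The error $\varepsilon$ has a known density $g$, and the scale $\sigma$ is known, positive and continuous. Under the rival model $m=\sum_{i=1}^d\beta_if_i$ with $\beta\in\mathbb R^d$ unknown. Under the true model $m=A\eta$, where $A>0$ is the \emph{signal strength}. The functions $\eta,f_1,\dots,f_d$ are continuous and linearly independent. Adding a linear combination of the $f_i$ to the true model changes nothing below.

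The Kullback-Leibler divergence at $x$ equals $\rho\big((A\eta-\sum\beta_if_i)/\sigma\big)$, where
\[
\rho(u)=\int g(y)\log\frac{g(y)}{g(y+u)}\,dy .
\]
Let $\cQ$ be the linear span of $f_1/\sigma,\dots,f_d/\sigma$, and let $\cR=\eta/\sigma+\cQ$ be the set of standardized residual functions. A design $\xi$ is a probability measure on $\cX$, and the KL-criterion is
\begin{equation}\label{eq:crit}
I_A(\xi)=\inf_{r\in\cR}\int_{\cX}\rho(Ar)\,d\xi .
\end{equation}
The design is KL-regular if exactly one $r$ attains the infimum, and KL-singular otherwise. Two assumptions are in force throughout.

\begin{assumption}\label{ass:rho}
The function $\rho$ is finite, continuous, even, unbounded, and strictly increasing on $[0,\infty)$, with $\rho(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:int}
The constant functions belong to $\cQ$.
\end{assumption}

For constant $\sigma$, Assumption \ref{ass:int} says that the rival has an intercept. Assumption \ref{ass:rho} is verified for several laws in Section \ref{sect:ex}. The theorems use the model only through \eqref{eq:crit}.

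The criterion is an infimum of weakly continuous functions on a weakly compact set, so it attains its maximum $V_A>0$. The maximizers are the KL-optimum designs, and $\Eff_A(\xi)=I_A(\xi)/V_A$. The T-optimum designs correspond to $\rho(u)=u^2$. We write $\|\cdot\|$ for the supremum norm, put $\Delta=\min_{r\in\cR}\|r\|>0$, and let $r^*$ attain this minimum. Clearly $V_A\le\rho(A\Delta)$, and Chebyshev duality is the case of equality.

The first order algorithm of \cite{LTT,AMT} repeatedly adds mass at a maximum point of $\rho(A\hat r)$, where $\hat r$ attains \eqref{eq:crit} for the current design. It stops when
\[
U(\xi)=I_A(\xi)\big/\max_{x}\rho(A\hat r(x))
\]
exceeds a threshold close to one.

\section{Convexity and regularity of KL-optimum designs}\label{sect:reg}
The first theorem marks the limits of the classical theory for an arbitrary linear rival. Part (a) is a direct consequence of \cite{KW} and is included for comparison.

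\begin{theorem}\label{theo:dich}
\begin{enumerate}
\item[(a)] If $\rho$ is convex, then for every $A$ we have $V_A=\rho(A\Delta)$, and every T-optimum design is KL-optimum.
\item[(b)] If $\rho$ is not convex, the set of $A>0$ such that
\begin{equation}\label{eq:nonconv}
\rho(A\Delta+u)+\rho(A\Delta-u)<2\rho(A\Delta)\quad\text{for some }u
\end{equation}
is open and non-empty. For these $A$ we have $V_A<\rho(A\Delta)$, every KL-optimum design is KL-singular, and $U(\xi)\le V_A/\rho(A\Delta)<1$ whenever $U(\xi)$ is defined.
\item[(c)] Suppose that $\rho(2u)/\rho(u)\to1$ as $u\to\infty$. Suppose also that a design $\mu$ gives mass zero to the zero set of every non-zero element of the span of $\cR$. Then, as $A\to\infty$, $\Eff_A(\mu)\to1$ and, uniformly in $\xi$,
\[
\Eff_A(\xi)\le1-\max_x\xi(\{x\})+o(1).
\]
In particular, the largest atom of a KL-optimum design tends to zero.
\end{enumerate}
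\end{theorem}

\begin{proof}
(a) By \cite{KW}, $\max_\xi\min_r\int r^2d\xi=\Delta^2$. Hence, if $\xi$ is T-optimum, $|r^*|=\Delta$ $\xi$-almost everywhere and $r^*$ is orthogonal to $\cQ$ in $L^2(\xi)$. Thus $\int rr^*d\xi=\Delta^2$ for all $r\in\cR$. Jensen's inequality gives
$\int\rho(Ar)\,d\xi=\int\rho(Arr^*/\Delta)\,d\xi\ge\rho(A\Delta)$.

(b) A continuous midpoint convex function is convex. Since $\rho$ is even and minimal at $0$, the first assertion follows.

Put $a=A\Delta$ and $D(t)=\frac12[\rho(t+u)+\rho(t-u)]-\rho(t)$. Then $D<0$ near $\pm a$, while $\rho$ stays bounded away from $\rho(a)$ on the rest of $[-a,a]$. Hence $\max_{[-a,a]}(\rho+\epsilon D)<\rho(a)$ for a small $\epsilon>0$. Average over the residuals $r^*$, $r^*+u/A$ and $r^*-u/A$ with weights $1-\epsilon$, $\epsilon/2$ and $\epsilon/2$. This gives $I_A(\xi)\le\int(\rho+\epsilon D)(Ar^*)\,d\xi$, so $V_A<\rho(a)$. The bound on $U$ follows from $\|\hat r\|\ge\Delta$.

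Suppose that an optimum design $\xi$ has a unique minimizer $\hat r$. Then no non-zero $q\in\cQ$ vanishes $\xi$-almost everywhere. If $\|r_k\|\to\infty$, a subsequence of $r_k/\|r_k\|$ converges to a non-zero $q\in\cQ$. So, by Fatou's lemma, $\int\rho(Ar)\,d\xi\to\infty$ as $\|r\|\to\infty$. Fix $x$, and let $r_\alpha$ be a minimizer for the design $(1-\alpha)\xi+\alpha\delta_x$, $0<\alpha<1$. Then
\[
(1-\alpha)\int\rho(Ar_\alpha)\,d\xi+\alpha\,\rho(Ar_\alpha(x))\le V_A\le\int\rho(Ar_\alpha)\,d\xi .
\]
It follows that $\rho(Ar_\alpha(x))\le V_A$, and that $r_\alpha\to\hat r$ as $\alpha\to0$. Since $x$ is arbitrary, $\rho(A\|\hat r\|)\le V_A<\rho(A\Delta)$, which is impossible.

(c) By monotonicity, $\rho(\lambda A)/\rho(A)\to1$ for every $\lambda>0$. Let $r_A$ be a minimizer for $\mu$. Every sequence $A\to\infty$ has a subsequence along which $r_A/\|r_A\|\to\psi\ne0$. For $\mu$-almost every $x$ we then have $|r_A(x)|\ge\Delta|\psi(x)|/2>0$ eventually. Fatou's lemma gives $\liminf I_A(\mu)/\rho(A)\ge1$, and so $I_A(\mu)\sim V_A\sim\rho(A)$. Finally, the residual $r^*-r^*(x)$ shows that $I_A(\xi)\le(1-\xi(\{x\}))\,\rho(2A\Delta)$.
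\end{proof}

\section{Exact KL-optimum designs for polynomial models}\label{sect:exact}
From now on the following setting is considered.

\begin{assumption}\label{ass:poly}
$\cX=[-1,1]$, the true model is a polynomial of degree $n\ge1$, and the rival consists of all polynomials of degree at most $n-1$. The scale $\sigma$ is a polynomial of degree at most $n-1$ which is positive on $\cX$.
\end{assumption}

This implies Assumption \ref{ass:int}. We recall the Bernstein-Szeg\H{o} construction \cite{Szego}. Write $x=(z+1/z)/2$. By the Fej\'er-Riesz theorem, $\sigma(x)=h(z)h(1/z)$, where $h$ is a real polynomial of the same degree as $\sigma$ with no zeros in $|z|\le1$. Define
\[
B(z)=\frac{z^nh(1/z)}{h(z)},\qquad M(x)=\frac12\Big(B(z)+\frac1{B(z)}\Big).
\]
Then $B$ is a Blaschke product of degree $n$ with $B(0)=0$. Hence $B(e^{i\theta})=e^{i\varphi(\theta)}$, where $\varphi$ is odd, $\varphi'>0$ and $\varphi(\pi)=n\pi$. Also $M(\cos\theta)=\cos\varphi(\theta)$.

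The function $P=\sigma M=\frac12[z^nh(1/z)^2+z^{-n}h(z)^2]$ is a polynomial in $x$ of degree $n$, with leading coefficient $2^{n-1}h(0)^2$. We take $\eta=P$, so that
\[
\cR=M+\cQ,\qquad\cQ=\{p/\sigma:\deg p\le n-1\}.
\]
A true polynomial with leading coefficient $b_n$ thus has $A=|b_n|/(2^{n-1}h(0)^2)$.

For $j=0,\dots,n$ let $\theta_j=\varphi^{-1}(j\pi)$ and $x_j=\cos\theta_j$. Then $M(x_j)=(-1)^j$. The derivative $M'$ does not vanish between consecutive nodes, and it changes sign at each interior node. Put
\[
w_j=\frac1{\varphi'(\theta_j)}\quad(0<j<n),\qquad w_j=\frac1{2\varphi'(\theta_j)}\quad(j=0,n),\qquad\xi_T=\sum_{j=0}^nw_j\delta_{x_j}.
\]
For constant $\sigma$ we have $M=T_n$ and $x_j=\cos(j\pi/n)$, with weights $\frac1{2n},\frac1n,\dots,\frac1n,\frac1{2n}$. For $n=3$ this is the benchmark design of \cite{AMT}.

Let $k_\gamma(u)=|u|^\gamma$ for $\gamma>0$ and $k_0(u)=\log|u|$, and set
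\[
\Phi_\gamma(\xi)=\inf_{r\in\cR}\int k_\gamma(r)\,d\xi .
\]
If $\rho=c|u|^\gamma$, then $I_A=cA^\gamma\Phi_\gamma$. For $0\le\gamma<1$ define, on $(-1,1)$,
\begin{equation}\label{eq:design}
\xi_\gamma(dx)=\frac{dx}{N_\gamma\,(1-M(x)^2)^{\gamma/2}\sqrt{1-x^2}},\qquad
\nu_\gamma(dt)=\frac{dt}{N_\gamma\,(1-t^2)^{(1+\gamma)/2}},
\end{equation}
where $N_\gamma=\sqrt\pi\,\Gamma(\frac{1-\gamma}2)/\Gamma(1-\frac\gamma2)$ makes $\nu_\gamma$ a probability measure. Note that $\xi_0=\nu_0$ is the arcsine law. For $j\ge1$ we have $\int T_j(M)\,d\xi_0=\re B(0)^j=0$, so $M$ maps $\xi_0$ to $\nu_0$. Consequently $M$ maps $\xi_\gamma$ to $\nu_\gamma$, and $\xi_\gamma$ is a design.

\begin{theorem}\label{theo:main}
Let Assumption \ref{ass:poly} hold.
\begin{enumerate}
\item[(a)] For $0<\gamma<1$, $\xi_\gamma$ is the unique maximizer of $\Phi_\gamma$, and the maximum is
\[
v_\gamma=\frac1{\sqrt\pi}\,\Gamma\Big(\frac{1+\gamma}2\Big)\Gamma\Big(1-\frac\gamma2\Big).
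\]
The infimum in $\Phi_\gamma(\xi_\gamma)$ is attained exactly on the $n$-dimensional simplex
\[
\Omega=\{r\in\cR:\ (-1)^jr(x_j)\ge0,\ j=0,\dots,n\}.
\]
\item[(b)] The arcsine law $\xi_0$ is the unique maximizer of $\Phi_0$, and the maximum is $v_0=-\log2$. Every $r\in\Omega$ attains the infimum in $\Phi_0(\xi_0)$.
\item[(c)] For $\gamma\ge1$, $\xi_T$ is the unique maximizer of $\Phi_\gamma$, and the maximum is $1$.
\end{enumerate}
\end{theorem}

Part (c) is the classical case, and it identifies $\xi_T$ as the T-optimum design. We write $\xi_\gamma=\xi_T$ and $v_\gamma=1$ for $\gamma\ge1$.

The proof turns each residual into an analytic function on the unit disc. Its value at the origin is fixed by the leading coefficient, and its boundary values are purely imaginary.

\begin{lemma}\label{lem:F}
For $r\in\cR$ let $u_j=(-1)^jr(x_j)$ and
\[
F(z)=\frac{2B(z)}{1-B(z)^2}\;r\Big(\frac{z+1/z}2\Big).
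\]
Then $F(0)=1$, $F(e^{i\theta})=i\,r(\cos\theta)/\sin\varphi(\theta)$, and
\begin{equation}\label{eq:partial}
F(z)=\sum_{j=0}^n\frac{w_ju_j}2\left(\frac{e^{i\theta_j}+z}{e^{i\theta_j}-z}+\frac{e^{-i\theta_j}+z}{e^{-i\theta_j}-z}\right).
\end{equation}
The map $r\mapsto(u_0,\dots,u_n)$ is an affine bijection from $\cR$ onto the hyperplane $\sum w_ju_j=1$. In particular $\sum w_j=1$ and $\Delta=1$.
\end{lemma}

\begin{proof}
If $r=M+p/\sigma$ with $\deg p\le n-1$, then
\[
2Br=1+B^2+2z^np\big(\tfrac{z+1/z}2\big)/h(z)^2 .
\]
This is analytic on the closed disc and equals $1$ at the origin, so $F(0)=1$. The boundary values follow from $2B/(1-B^2)=i/\sin\varphi$.

In the closed disc, $1-B^2$ vanishes only at the points $\zeta=e^{\pm i\theta_j}$. There $B(\zeta)=(-1)^j$ and $\zeta B'(\zeta)/B(\zeta)=\varphi'(\theta_j)>0$. Hence the principal part of $F$ at $\zeta$ is $u_j\zeta/[\varphi'(\theta_j)(\zeta-z)]$. The right-hand side of \eqref{eq:partial} has the same principal parts. The difference of the two sides is therefore analytic on the closed disc, imaginary on the circle and real at the origin, so it vanishes.

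At $z=0$ we get $\sum w_ju_j=1$. The map is injective, because a non-zero $p$ has at most $n-1$ zeros, and both spaces have dimension $n$. The choice $r=M$ gives $\sum w_j=1$. Thus $\max_j|u_j|\ge1$ for every $r$, while $\|M\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
In the first four steps $0\le\gamma<1$, $k=k_\gamma$ and $\nu=\nu_\gamma$.

\emph{Step 1: the criterion at $\xi_\gamma$.}
Let $0<\gamma<1$. For $\omega\in\mathbb C$ put $H(\omega)=|\omega|^\gamma\cos(\gamma\vartheta)$, where $\vartheta\in[0,\pi/2]$ is the angle between $\omega$ and the real axis. With principal branches, $H=\re\omega^\gamma$ in the right half-plane and $H=\re(-\omega)^\gamma$ in the left one. Near a non-zero imaginary point, $H$ is the maximum of these two harmonic functions. Also $H\ge0=H(0)$. Thus $H$ is subharmonic on $\mathbb C$, and $H\circ F$ is subharmonic in the disc.

For $|\zeta|=1$ and $0<s<1$ we have $|\zeta-se^{i\theta}|\ge|\zeta-e^{i\theta}|/2$. Since $\gamma<1$, \eqref{eq:partial} gives an integrable majorant of $|F(se^{i\theta})|^\gamma$. The boundary values of $F$ are imaginary, so dominated convergence yields
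\begin{equation}\label{eq:key}
1=H(F(0))\le\lim_{s\uparrow1}\frac1{2\pi}\int_{-\pi}^{\pi}H(F(se^{i\theta}))\,d\theta
=\frac{\cos(\pi\gamma/2)}{\pi}\int_0^\pi\frac{|r(\cos\theta)|^\gamma}{|\sin\varphi(\theta)|^\gamma}\,d\theta .
\end{equation}
This says that $\int|r|^\gamma d\xi_\gamma\ge\pi/[N_\gamma\cos(\pi\gamma/2)]$. By the reflection formula for $\Gamma$, the bound equals $v_\gamma$.

The circular means of a subharmonic function are non-decreasing, and they are constant only if the function is harmonic. So equality holds in \eqref{eq:key} exactly when $H\circ F$ is harmonic. If $r\in\Omega$, then $\re F>0$ in the disc by \eqref{eq:partial}, and $H\circ F=\re F^\gamma$ is harmonic. If some $u_j<0$, then $\re F(se^{i\theta_j})\to-\infty$ as $s\uparrow1$. The image of $F$ is open, connected and contains $1$, so it contains a non-zero imaginary point. Near a preimage of that point, $H\circ F-\re F^\gamma$ vanishes on an open set without vanishing identically. Hence $H\circ F$ is not harmonic. The set of minimizers is therefore $\Omega$, which is a simplex by Lemma \ref{lem:F}.

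For $\gamma=0$, Jensen's formula shows that the mean of $\log|F|$ on the circle is non-negative. It is zero if $F$ has no zeros in the open disc, in particular if $r\in\Omega$. The mean of $\log|\sin\varphi|$ is $\frac12\int\log(1-t^2)\,\nu_0(dt)=-\log2$. Thus $\int\log|r|\,d\xi_0\ge v_0$, with equality on $\Omega$.

\emph{Step 2: optimality.}
For $|c|\le1$ the residual $M-c$ belongs to $\Omega$. Since $M$ maps $\xi_\gamma$ to $\nu$, Step 1 gives the identity of \cite{PS},
\[
\int k(t-c)\,\nu(dt)=v_\gamma,\qquad|c|\le1 .
\]
Exchanging the roles of $t$ and $c$, we obtain
\begin{equation}\label{eq:cert}
\int k(M(x)-c)\,\nu(dc)=v_\gamma,\qquad x\in[-1,1].
\end{equation}
Hence every design satisfies $\Phi_\gamma(\xi)\le\iint k(M-c)\,d\xi\,\nu(dc)=v_\gamma=\Phi_\gamma(\xi_\gamma)$.

\emph{Step 3: a condition satisfied by every maximizer.}
Let $\Phi_\gamma(\xi)=v_\gamma$. Then $\int k(M-c)\,d\xi\ge v_\gamma$ for all $c$. By \eqref{eq:cert}, equality holds for almost all $c\in(-1,1)$. For $q\in\cQ$, let $L(q)=\int q\,d\xi$, and let $\mu_q$ be the image under $M$ of the signed measure $q\,d\xi$. We claim that
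\begin{equation}\label{eq:muq}
\mu_q=L(q)\,\nu\qquad\text{for all }q\in\cQ .
\end{equation}
Take a smooth $\chi\ge0$ with compact support in $(-1,1)$. The function
\[
\epsilon\mapsto\int(k*\chi)(M+\epsilon q)\,d\xi=\int\chi(c)\int k(M+\epsilon q-c)\,d\xi\,dc
\]
is smooth. It is at least $v_\gamma\int\chi$, with equality at $\epsilon=0$. Its derivative at $0$ therefore vanishes:
\[
\int\chi'(c)\Big[\int k(t-c)\,\mu_q(dt)\Big]dc=0 .
\]
Every test function is a difference of two non-negative ones, so the bracket is constant almost everywhere on $(-1,1)$. Thus $\mu=\mu_q-L(q)\nu$ has total mass zero, and its potential $\int k(t-c)\,\mu(dt)$ is constant almost everywhere on $(-1,1)$.

If $\gamma>0$, the potential is continuous, so it is constant on $[-1,1]$. Since $|t|^\gamma=C\int_0^\infty(1-\cos st)s^{-1-\gamma}ds$ with $C>0$,
\[
0=\iint|t-c|^\gamma\mu(dt)\mu(dc)=-C\int_0^\infty|\hat\mu(s)|^2s^{-1-\gamma}\,ds,
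\]
and $\mu=0$. If $\gamma=0$, integrate the potential against $T_j(c)\nu_0(dc)$, $j\ge1$, and use $\int\log|t-c|\,T_j(c)\,\nu_0(dc)=-T_j(t)/j$. This gives $\int T_j\,d\mu=0$ for all $j$, and again $\mu=0$. This proves \eqref{eq:muq}.

\emph{Step 4: uniqueness.}
The case $q=1$ of \eqref{eq:muq} shows that $M$ maps $\xi$ to $\nu$. So $\xi$ puts no mass on the nodes. Between consecutive nodes $M$ is a diffeomorphism onto $(-1,1)$. Hence $\xi$ has a density of the form $\lambda(x)\,\nu'(M(x))\,|M'(x)|$, where $\lambda\ge0$ and $\nu'$ is the density of $\nu$. Applying \eqref{eq:muq} to a basis of $\cQ$, we find that for almost every $t\in(-1,1)$
\begin{equation}\label{eq:quad}
\sum_{y\in\cX:\,M(y)=t}\lambda(y)\,q(y)=L(q)\qquad\text{for all }q\in\cQ .
\end{equation}
For fixed $x$ consider
\[
q_x(y)=\sigma(x)\,\frac{M(y)-M(x)}{y-x}=\frac1{\sigma(y)}\cdot\frac{P(y)\sigma(x)-P(x)\sigma(y)}{y-x}.
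\]
The last fraction is a polynomial of degree at most $n-1$ in each variable. So $q_x\in\cQ$, and $S(x)=L(q_x)$ is a polynomial of degree at most $n-1$. With $t=M(x)$ and $q=q_x$, only the term $y=x$ survives in \eqref{eq:quad}. Therefore
\[
\lambda(x)\,\sigma(x)\,M'(x)=S(x)\quad\text{for almost every }x .
\]
In particular $SM'\ge0$ on $[-1,1]$. Since $M'$ changes sign at $x_1,\dots,x_{n-1}$, the polynomial $S$ is a constant multiple of $\prod_{j=1}^{n-1}(x-x_j)$. This determines $\lambda$ up to a factor, which is fixed by the total mass. So there is only one maximizer.

\emph{Step 5: the case $\gamma\ge1$.}
By Lemma \ref{lem:F} and Jensen's inequality, $\sum w_j|u_j|^\gamma\ge1$. On the other hand $\int|M|^\gamma d\xi\le1$ for every $\xi$. Thus the maximum is $1$, it is attained by $\xi_T$, and every maximizer is supported on the nodes. Let $p_j$ be the weights of a maximizer. Then $\sum p_j|u_j|^\gamma$ is minimal on the hyperplane $\sum w_ju_j=1$ at $(1,\dots,1)$, which forces $p_j=w_j$.
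\end{proof}

\section{Limiting designs and efficiencies}\label{sect:limit}
For ordinary error laws $\rho$ is not an exact power. Theorem \ref{theo:main} still determines the optimum design in each of the following regimes, where $c>0$:
\begin{enumerate}
\item[(R1)] $\gamma>0$, $\rho(u)/u^\gamma\to c$ as $u\downarrow0$, and $A\to0$;
\item[(R2)] $\gamma>0$, $\rho(u)/u^\gamma\to c$ as $u\to\infty$, and $A\to\infty$;
\item[(R3)] $\gamma=0$, $\rho(u)-c\log u\to c'\in\mathbb R$ as $u\to\infty$, and $A\to\infty$.
\end{enumerate}
Let $w=\min_jw_j$. Then $w\le1/(n+1)$, and $w=1/(2n)$ for constant $\sigma$. By Lemma \ref{lem:F}, every residual has some $|u_j|\ge1$. There is also a residual with $u_j=1/w$ at a node of weight $w$ and $u_j=0$ at all other nodes. Hence
\begin{equation}\label{eq:T}
w\,\rho(A)\le I_A(\xi_T)\le w\,\rho(A/w).
\end{equation}

\begin{theorem}\label{theo:limit}
Let Assumptions \ref{ass:rho} and \ref{ass:poly} hold, and let $\xi^A$ be any KL-optimum design at signal strength $A$. In each of the regimes (R1)--(R3), $\xi^A\to\xi_\gamma$ weakly, $\Eff_A(\xi_\gamma)\to1$, and
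\[
V_A=(c\,v_\gamma+o(1))A^\gamma\quad(\gamma>0),\qquad V_A=c\log(A/2)+c'+o(1)\quad(\gamma=0).
\]
If $\gamma<1$, the number of support points of $\xi^A$ tends to infinity, and
\[
\Eff_A(\xi_T)\to w^{1-\gamma}/v_\gamma\quad(0<\gamma<1),\qquad\Eff_A(\xi_T)\to w\quad(\gamma=0).
\]
\end{theorem}

\begin{proof}
Put $k^A(u)=\rho(Au)/(cA^\gamma)$ if $\gamma>0$, and $k^A(u)=(\rho(Au)-c')/c-\log A$ if $\gamma=0$. Let $\Phi^A(\xi)=\inf_r\int k^A(r)\,d\xi$, which is an increasing affine function of $I_A(\xi)$. The functions $k^A$ increase with $|u|$ and converge pointwise to $k_\gamma$. So they converge uniformly on compact subsets of $\mathbb R$ if $\gamma>0$, and of $\mathbb R\setminus\{0\}$ if $\gamma=0$. All limits below are taken along an arbitrary sequence of values of $A$ in the given regime.

\emph{Upper bound.} Let designs $\zeta^A$ converge weakly to $\zeta$. For $r\in\cR$ and $\delta>0$,
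\[
\Phi^A(\zeta^A)\le\int k^A(\max\{|r|,\delta\})\,d\zeta^A\longrightarrow\int k_\gamma(\max\{|r|,\delta\})\,d\zeta .
\]
Letting $\delta\downarrow0$ and minimizing over $r$ gives
\begin{equation}\label{eq:sup}
\limsup\Phi^A(\zeta^A)\le\Phi_\gamma(\zeta).
\end{equation}

\emph{Lower bound.} We show that
\begin{equation}\label{eq:inf}
\liminf\Phi^A(\xi)\ge\Phi_\gamma(\xi)
\end{equation}
for $\xi\in\{\xi_\gamma,\xi_T\}$ if $\gamma>0$, and for $\xi=\xi_0$ if $\gamma=0$. Let $r_A$ attain $\Phi^A(\xi)$ up to $o(1)$, and pass to subsequences as needed.

Let $\gamma>0$, so that $k^A\ge0$. If $r_A$ converges, \eqref{eq:inf} follows from uniform convergence. Otherwise $\|r_A\|\to\infty$ and $r_A/\|r_A\|\to q\in\cQ\setminus\{0\}$. Since $q$ has at most $n-1$ zeros, the set $\{q\ne0\}$ has positive mass. On this set $k^A(r_A)\to\infty$ by monotonicity, and Fatou's lemma applies.

Let $\gamma=0$. Then $k^A(u)=\log|u|+e(Au)$, where $e(s)=(\rho(s)-c')/c-\log|s|$ is bounded below and tends to $0$ as $|s|\to\infty$. By Theorem \ref{theo:main}(b),
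\[
\int k^A(r_A)\,d\xi_0\ge v_0+\int e(Ar_A)\,d\xi_0 .
\]
We have $\|r_A\|\ge1$, and $r_A/\|r_A\|$ converges to a function with finitely many zeros. So $A|r_A|\to\infty$ almost everywhere, and Fatou's lemma gives \eqref{eq:inf}.

\emph{Conclusion.} Along any subsequence on which $\xi^A$ has a weak limit $\zeta$,
\[
v_\gamma\le\liminf\Phi^A(\xi_\gamma)\le\limsup\Phi^A(\xi^A)\le\Phi_\gamma(\zeta)\le v_\gamma .
\]
By uniqueness $\zeta=\xi_\gamma$. By compactness, $\xi^A\to\xi_\gamma$, and both $\Phi^A(\xi^A)$ and $\Phi^A(\xi_\gamma)$ tend to $v_\gamma$. This gives the assertions on $V_A$ and $\Eff_A(\xi_\gamma)$. The designs with at most $N$ points form a weakly closed set, which does not contain $\xi_\gamma$ if $\gamma<1$. This gives the assertion on the support.

For $0<\gamma<1$ we have $\sum w_j|u_j|^\gamma\ge w^{1-\gamma}\sum|w_ju_j|^\gamma\ge w^{1-\gamma}$, with equality for the residual used in \eqref{eq:T}. So $\Phi^A(\xi_T)\to w^{1-\gamma}$ by \eqref{eq:sup} and \eqref{eq:inf}. For $\gamma=0$, the limit of $\Eff_A(\xi_T)$ follows from \eqref{eq:T}.
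\end{proof}

The signal strength is unknown in practice. In \cite{AMT} it is suggested to judge a design by its smallest efficiency over the true parameters, which here is $\inf_A\Eff_A(\xi)$. For divergences of logarithmic growth, the next theorem bounds this quantity for the arcsine design, uniformly in the degree. For constant $\sigma$, identity \eqref{eq:arestov} is a case of Arestov's inequalities \cite{Arestov}.

\begin{theorem}\label{theo:robust}
Let Assumptions \ref{ass:rho} and \ref{ass:poly} hold. Suppose that, for some $b,c_1,c_2>0$,
\[
c_1\log(1+b^2u^2)\le\rho(u)\le c_2\log(1+b^2u^2),\qquad u\in\mathbb R .
\]
Then, for every $n$, $\sigma$ and $A$,
\[
\Eff_A(\xi_0)\ge\frac{c_1}{2c_2},\qquad
\Eff_A(\xi_T)\le\frac{2c_2}{c_1}\;\frac{w\log(1+b^2A^2/w^2)}{\log(1+b^2A^2)} .
\]
In particular, $\Eff_A(\xi_T)=O(n^{-1}\log n)$ at every fixed $A$.
\end{theorem}

\begin{proof}
We first prove that, for every $\tau>0$,
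\begin{equation}\label{eq:arestov}
\min_{r\in\cR}\int\log(r^2+\tau^2)\,d\xi_0=\int\log(M^2+\tau^2)\,d\xi_0 .
\end{equation}
Choose $p\in(0,1)$ with $\tau^2=(1-p)^2/(4p)$, and put $\kappa=4p/(1+p)$. The measure
\[
\omega(dc)=\Big[\kappa+4\sum_{j\ge1}(-p)^jT_{2j}(c)\Big]\nu_0(dc)
\]
is non-negative. Indeed, at $c=\cos\alpha$ the bracket equals $\kappa-4\re[pe^{2i\alpha}/(1+pe^{2i\alpha})]\ge0$.

Write $s\in\mathbb R$ as $(y+1/y)/2$ with $|y|\ge1$. The expansion $\log|s-c|=\log|y/2|-2\sum_{j\ge1}\re(y^{-j})T_j(c)/j$ gives
\[
\int\log|s-c|\,\omega(dc)=\kappa\log|y/2|+2\log|1+py^{-2}| .
\]
Also $s^2+\tau^2=(1+py^2)(1+py^{-2})/(4p)$. Therefore
\[
G(s):=\log(s^2+\tau^2)-\int\log|s-c|\,\omega(dc)=\text{const}+\log\Big|\frac{1+py^2}{1+py^{-2}}\Big|-\kappa\log|y| .
\]
For $|s|\le1$ we have $|y|=1$, so $G$ is constant there. For $|s|>1$ the number $y$ is real. With $C=y^2+y^{-2}>2$, the derivative of $G$ with respect to $\log|y|$ is
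\[
\frac{2(pC+2p^2)}{pC+1+p^2}-\kappa .
\]
This increases with $C$ and vanishes at $C=2$. So $G$ attains its minimum over $\mathbb R$ at every point of $[-1,1]$. Now
\[
\int\log(r^2+\tau^2)\,d\xi_0=\int G(r)\,d\xi_0+\int\Big[\int\log|r-c|\,d\xi_0\Big]\omega(dc).
\]
The choice $r=M$ minimizes the first term, because $|M|\le1$. It minimizes the second by Theorem \ref{theo:main}(b), because $r-c\in\cR$ and $M-c\in\Omega$. This proves \eqref{eq:arestov}.

Take $\tau=1/(bA)$. By concavity, $\log(1+b^2A^2t^2)\ge t^2\log(1+b^2A^2)$ for $|t|\le1$. Hence
\[
V_A\ge I_A(\xi_0)\ge c_1\int\log(1+b^2A^2t^2)\,\nu_0(dt)\ge\frac{c_1}2\log(1+b^2A^2).
\]
The two bounds follow from $V_A\le\rho(A)$ and from \eqref{eq:T}.
\end{proof}

\section{Examples and computational aspects}\label{sect:ex}

\subsection{Error distributions}
The densities in Examples \ref{ex:t}--\ref{ex:gamma} are even and strictly decreasing in $|y|$. For such densities
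\[
\rho(u)=\int_0^\infty\big[\Pr(|\varepsilon|\le s)-\Pr(|\varepsilon+u|\le s)\big]\,d(-\log g)(s).
\]
For $u>0$ the bracket has derivative $g(s-u)-g(s+u)>0$, so $\rho$ is strictly increasing. The rest of Assumption \ref{ass:rho} can be read from the formulas below.

\begin{example}[Student and Cauchy errors]\label{ex:t}
With $\ell>0$ degrees of freedom,
\[
\rho(u)=\frac{\ell+1}2\,{\rm E}\log\frac{\ell+(\varepsilon+u)^2}{\ell+\varepsilon^2}.
\]
As $u\to\infty$, ${\rm E}\log[\ell/u^2+(1+\varepsilon/u)^2]\to0$. Indeed, the integrand has an integrable upper bound and is bounded below on $\{|\varepsilon|\le u/2\}$. On the complement, which has probability $O(u^{-\ell})$, it is at least $\log(\ell/u^2)$. Thus (R3) holds with $c=\ell+1$. A Taylor expansion shows that (R1) holds with $\gamma=2$, so Theorem \ref{theo:robust} applies as well.

The KL-optimum design therefore tends to $\xi_T$ for weak signals and to the arcsine law for strong ones. For large $A$ it has more than $n$ support points, so its Fisher information matrix is non-singular. It is nevertheless KL-singular, because \eqref{eq:nonconv} holds with $u=A$.

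For Cauchy errors $\rho(u)=\log(1+u^2/4)$; see \cite{CN}. By \eqref{eq:arestov},
\[
I_A(\xi_0)=2\log\frac{1+\sqrt{1+A^2/4}}2 .
\]
Theorem \ref{theo:robust} gives $\Eff_A(\xi_0)\ge1/2$. This constant is sharp, since $I_A(\xi_0)\sim A^2/8$ and $V_A\sim A^2/4$ as $A\to0$. In the cubic benchmark with $A=10$, $I_A(\xi_0)\approx2.23$, while $I_A(\xi_T)\le\frac16\log901\approx1.13$. As $A\to\infty$, the two efficiencies tend to $1$ and $1/6$.
\end{example}

\begin{example}[Exponential power errors]
If $g(y)\propto\exp(-|y|^\gamma)$, then $\rho(u)={\rm E}|\varepsilon+u|^\gamma-{\rm E}|\varepsilon|^\gamma$, and (R2) holds with $c=1$. The strong signal limit is $\xi_T$ for $\gamma\ge1$ and the density \eqref{eq:design} for $\gamma<1$. In the cubic benchmark with $\gamma=1/2$, the efficiency of $\xi_T$ tends to $6^{-1/2}/v_{1/2}\approx0.48$.
\end{example}

\begin{example}[Reflected gamma errors]\label{ex:gamma}
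Let $g(y)=|y|^{\gamma-1}e^{-|y|}/(2\Gamma(\gamma))$ with $0<\gamma<1$. For $u>0$,
\[
\rho(u)=\frac{(1-\gamma)u^\gamma}{2\Gamma(\gamma)}\int_0^\infty\log|1-s^{-2}|\,s^{\gamma-1}e^{-us}\,ds+{\rm E}(|\varepsilon+u|-|\varepsilon|).
\]
As $u\downarrow0$, the integral tends to $(\pi/\gamma)\cot(\pi\gamma/2)>0$ and the last term is $O(u)$. Thus (R1) holds. Here the density \eqref{eq:design} is the limiting optimum for \emph{weak} signals, where discrimination is hardest. Power functions of the regressors also appear in the Hellinger information used in \cite{LMY} to design experiments for non-regular estimation problems.
\end{example}

\begin{example}[An exact power]
Suppose that the response at $x$ is a curve with a peak located at $m(x)$, observed in white noise:
\[
dZ(s)=|s-m(x)|^{(\gamma-1)/2}ds+dW(s),\qquad s\in\mathbb R,\quad0<\gamma<1 .
\]
The divergence between two locations at distance $u$ is $\frac12\int(|s-u|^{(\gamma-1)/2}-|s|^{(\gamma-1)/2})^2ds$. This is finite and, by scaling, equals $c|u|^\gamma$. Hence $\xi_\gamma$, with $M=T_n$, is the unique KL-optimum design at every signal strength.
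\end{example}

\subsection{An Emax model against a polynomial}
Let the errors be homoscedastic, let the rival be a polynomial of degree at most $n-1$, and let the true model be an Emax or Michaelis-Menten curve. After the dose range is rescaled to $[-1,1]$, the true model is an affine function of $1/(a-x)$ with $|a|>1$. The substitution $t=(ax-1)/(a-x)$ maps $[-1,1]$ onto itself and makes the true model affine in $t$. The rival becomes
\[
\{p(t)/(1+t/a)^{n-1}:\ \deg p\le n-1\}.
\]
The residual set is thus that of Assumption \ref{ass:poly} with $\sigma(t)=(1+t/a)^{n-1}$, and Theorems \ref{theo:main}--\ref{theo:robust} apply in the variable $t$. For Student errors and strong signals, the KL-optimum designs converge, for every $n$, to the design with density
\[
\frac{\sqrt{a^2-1}}{\pi\,|a-x|\sqrt{1-x^2}} .
\]

\subsection{Computational aspects}
Let $\rho=c|u|^\gamma$ with $0<\gamma<1$.
\begin{enumerate}
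\item Identity \eqref{eq:cert} is the equivalence theorem for this problem. The mixing measure shifts the Chebyshev residual by a constant with law $\nu_\gamma$, and the averaged sensitivity function is constant on $\cX$.
\item No single rival certifies optimality, because $U(\xi)\le v_\gamma<1$ by Theorem \ref{theo:dich}(b). For example, $v_{1/2}\approx0.847$, so the first order algorithm with threshold $0.99$ never stops. For $n=1$ it adds mass only at $\pm1$, so it cannot converge to $\xi_\gamma$ from any other initial design.
\item An exact design is obtained by observing at the quantiles of $\xi_\gamma$ of orders $(2i-1)/(2N)$, $i=1,\dots,N$. Its distribution function is within $1/(2N)$ of that of $\xi_\gamma$. The function $|r|^\gamma$ has at most $3n$ monotone pieces, so its variation is at most $3n\|r\|^\gamma$. By homogeneity and compactness, $\|r\|^\gamma$ is at most a constant times $\int|r|^\gamma d\xi_\gamma$. Integration by parts then shows that the exact design has efficiency at least $1-C/N$, where $C$ depends only on $n$, $\sigma$ and $\gamma$.
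\end{enumerate}

\section{Conclusions}\label{sect:end}
Under Assumptions \ref{ass:rho} and \ref{ass:int}, convexity of the divergence decides whether KL-optimality reduces to Chebyshev approximation at all signal strengths. Without convexity, the optimum design can be KL-singular although its information matrix is non-singular, and it can have a density.

For polynomials of consecutive degrees, a single exponent describes the limits in (R1)--(R3). The limit is the T-optimum design for $\gamma\ge1$, the density \eqref{eq:design} for $0<\gamma<1$, and the arcsine law for $\gamma=0$. Since $\rho$ is even, the Jeffreys divergence equals $2\rho$. The same results therefore hold for the criterion based on that divergence, which is suggested in \cite{AMT}.

We have assumed that the error law and its scale are known, and the explicit solutions concern models that differ by one term. For Student errors at a fixed signal strength we have obtained efficiency bounds, but not the optimum design itself. That design, and the design maximizing $\inf_A\Eff_A(\xi)$, remain to be determined.

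\end{document}
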